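# Consistency of the pseudo maximum likelihood estimator by symmetrization

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

The aim of this paper is to give a short proof of the main theorem of Fukumizu [3, Theorem 6]: on the exponential manifold of a reproducing kernel Hilbert space (RKHS), maximum likelihood over growing finite dimensional submodels is consistent in Kullback–Leibler divergence, with an explicit rate. I know of no proof of this theorem other than the original one. The later work [7] discusses it, but studies a different estimator.

The proof in [3] obtains Fréchet differentiability of the cumulant generating function from the Orlicz space theory of [6]. It then derives orthogonality and Pythagorean relations, as Barron and Sheu [1] do for log-density expansions, and uses Taylor's formula to confine the estimator to a shrinking ball. Convexity is a well-known way to shorten such arguments. The idea of examining a point between the estimator and its target is taken here from Hjort and Pollard [4, Lemma 2] and van de Geer [8]. It still requires a lower bound on curvature, which is usually supplied by the Hessian, as in the recent localization lemma of Lerasle and Roche [5, Lemma 3.1].

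The proof below takes no derivatives. The curvature comes from the inequality $1+\mathrm{Var}[h]\le E[e^h]E[e^{-h}]$, a one-line instance of classical symmetrization. In an exponential family, the logarithm of the right-hand side is twice a Bhattacharyya distance, a quantity that Brinda and Klusowski [2, Lemma II.9] bound through the Hessian. With the direct inequality, differentiability, likelihood equations, orthogonality, the Pythagorean relation and Taylor's formula all become unnecessary. It also suffices to place the estimator in a ball of *fixed* radius. The resulting rate is better than that of [3].

The proof is complete at the end of Section 1.3.2 and uses no result of [3]. Section 1.3.3 treats a separate matter. The eigenvalue in [3] is defined on one tangent space but applied, in the proof, on another. Theorem 1 below uses the space on which it is applied. The theorem also holds with the printed definition if the subspaces contain the constants or the kernel is bounded. Without such a proviso, the printed statement is shown to be false.

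## 1.2 Exponential family given by a kernel

### 1.2.1 The model

Let $\mu$ be a Borel probability with full support on a topological space $\Omega$. Let $k$ be a continuous positive definite kernel whose RKHS $\mathscr H$ contains the constants. The kernel may be unbounded. With $\kappa(x)=\sqrt{k(x,x)}$, the reproducing property gives
$$|h(x)|\le \|h\|\,\kappa(x)\qquad(h\in\mathscr H).\tag{1.1}$$

Write $\mathscr M_\mu(k)$ for the set of positive densities under which $e^{a\kappa}$ is integrable for some $a>0$. Fix $f_0\in\mathscr M_\mu(k)$, with expectation $E_0$, and put
$$T=\{u\in\mathscr H\mid E_0[u]=0\},\qquad \mathscr W=\{u\in T\mid E_0[e^{u+a\kappa}]<\infty\text{ for some }a>0\},$$
$$\Psi(u)=\log E_0[e^u],\qquad f_u=e^{u-\Psi(u)}f_0\qquad(u\in\mathscr W).$$
Both $\mathscr W$ and $\Psi$ are convex by Hölder's inequality. Mean and variance under $f_u\mu$ are written $E_u$ and $\mathrm{Var}_u$. They are finite on $\mathscr H$ by Eq. (1.1).

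The manifold structure of [3] is not needed below, but it can be read off at once. The family $\{f_u\}$ consists of the $g\in\mathscr M_\mu(k)$ with $\log(g/f_0)\in\mathscr H$, so such families partition $\mathscr M_\mu(k)$. The coordinate $u$ is unique by continuity and full support, and $\mathscr W$ is open in $T$ by Eq. (1.1). Moving the base point to $f_w$ changes the coordinate by the continuous affine map $u\mapsto u-w-E_w[u-w]$.

### 1.2.2 Kullback–Leibler divergence

Fix the true density $f_*=f_{u_*}$, with $u_*\in\mathscr W$ and expectation $E_*$. Define
$$K(u)=\mathrm{KL}(f_*\|f_u)=\Psi(u)-\Psi(u_*)-E_*[u-u_*].$$
Choose $a>0$ with $E_*[e^{a\kappa}]<\infty$. If $h=u-u_*$ has norm at most $a$, then $\log x\le x-1$ and Eq. (1.1) give
$$K(u)=\log E_*[e^h]-E_*[h]\le E_*\Big[\sum_{j\ge2}\frac{|h|^j}{j!}\Big]\le \frac{E_*[e^{a\kappa}]}{a^2}\,\|u-u_*\|^2.\tag{1.2}$$

## 1.3 Pseudo maximum likelihood estimation

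### 1.3.1 An inequality for the likelihood

Let $X_1,\dots,X_n$ be i.i.d. with law $f_*\mu$, and let $L_n(u)=\frac1n\sum_i u(X_i)-\Psi(u)$ be the log likelihood. Let $m_*\in\mathscr H$ represent the bounded functional $E_*$, and put
$$Z_n=\frac1n\sum_{i=1}^n\big(k(\cdot,X_i)-m_*\big),\qquad b=E_*[\kappa^2].$$
The summands are independent and centered, so $E\|Z_n\|^2\le b/n$ and $\|Z_n\|=O_p(n^{-1/2})$. By the definitions,
$$L_n(u)-L_n(v)=\langle Z_n,u-v\rangle-\{K(u)-K(v)\}.\tag{1.3}$$

**Lemma 1** *Suppose that $\hat u$ maximizes $L_n$ and $v$ minimizes $K$ on the same convex subset of $\mathscr W$. If $h=t(\hat u-v)$ with $0\le t\le 1/2$, then*
$$1+\mathrm{Var}_{v+h}[h]\le e^{\langle Z_n,h\rangle}.$$

*Proof* Fix the sample and put $w=v+h$. Let $D=h(X)-h(X')$, where $X$ and $X'$ are independent with law $f_w\mu$. Then
$$1+\mathrm{Var}_w[h]=E[1+D^2/2]\le E[\cosh D]=E_w[e^h]\,E_w[e^{-h}]=e^{\Psi(w+h)+\Psi(v)-2\Psi(w)}.$$
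Since $L_n+\Psi$ is linear, the last exponent equals
$$\{L_n(w)-L_n(w+h)\}+\{L_n(w)-L_n(v)\}.$$
The first term is at most $0$, because the concave function $L_n$ is nondecreasing along the segment from $v$ to its maximizer $\hat u$. The second is at most $\langle Z_n,h\rangle$, by Eq. (1.3) and $K(w)\ge K(v)$. □

### 1.3.2 Consistency and rate

Let $\mathscr H^{(1)}\subset\mathscr H^{(2)}\subset\cdots$ be finite dimensional subspaces of $\mathscr H$, and let $\ell_n\to\infty$. On the convex set $\mathscr W\cap\mathscr H^{(\ell_n)}$, let $\hat u_n$ maximize $L_n$ and let $v_n$ minimize $K$. Thus $\hat u_n$ is the pseudo maximum likelihood estimator. As in [3], these optimizers are assumed to exist.

For $\delta>0$, the least eigenvalue of the covariance near $u_*$ is
$$\lambda_n=\inf\big\{\mathrm{Var}_u[h]\ \big|\ u\in\mathscr W,\ \|u-u_*\|\le\delta,\ h\in\mathscr H^{(\ell_n)},\ E_0[h]=0,\ \|h\|=1\big\}.\tag{1.4}$$
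Spaces on which a least eigenvalue is taken are understood to be nonzero, so $\lambda_n\le b$ by Eq. (1.1). The two assumptions, which [3] imposes at every point of $\mathscr W$, are needed only at $u_*$:

**(A-1)** $\|u_*-v_n\|\to0$.

**(A-2)** $\sqrt n\,\lambda_n\to\infty$ for some $\delta>0$.

**Theorem 1** *If (A-1) and (A-2) hold, then*
$$\mathrm{KL}(f_*\|f_{\hat u_n})=O\big(\|u_*-v_n\|^2\big)+O_p\big(n^{-1/2}\big).\tag{1.5}$$
*In particular, the divergence tends to zero in probability. It is $o_p(\max\{\gamma_n,\varepsilon_n\})$ for any positive sequences with $\|u_*-v_n\|=o(\gamma_n)$ and $1/(\sqrt n\lambda_n)=o(\varepsilon_n)$.*

*Proof* Take $n$ so large that $\|v_n-u_*\|\le\delta/2$. If $\|\hat u_n-v_n\|\ge\delta$, Lemma 1 applies with $\|h\|=\delta/2$. Since $v_n+h$ is then within $\delta$ of $u_*$, it gives
$$\lambda_n\delta^2/4\le e^{\delta\|Z_n\|/2}-1.$$
The right-hand side is $O_p(n^{-1/2})$, so by (A-2) this event has probability tending to zero. On its complement, $L_n(\hat u_n)\ge L_n(v_n)$ and Eq. (1.3) give
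$$K(\hat u_n)-K(v_n)\le\|Z_n\|\,\|\hat u_n-v_n\|\le\delta\|Z_n\|.\tag{1.6}$$
Bounding $K(v_n)$ by Eq. (1.2) proves Eq. (1.5). The last assertion follows from $\|u_*-v_n\|^2=o(\gamma_n)$ and $n^{-1/2}\le b/(\sqrt n\lambda_n)=o(\varepsilon_n)$. □

### 1.3.3 The tangent space in the eigenvalue condition

Let $\lambda_n'$ be defined by Eq. (1.4) with $E_u[h]=0$ in place of $E_0[h]=0$. This is the quantity printed in assumption (A-2) of [3]. In Eq. (1.13) of [3], however, the bound is applied to a difference of two parameters. Such a difference is centered under $f_0$, so the quantity used there is $\lambda_n$. In the usual settings the distinction is harmless.

**Proposition 1** *Suppose that some $\mathscr H^{(\ell)}$ contains the constants, or that $k$ is bounded. Then $\lambda_n\ge c\lambda_n'$ for some $c>0$ and all large $n$. Hence Theorem 1 also holds with $\lambda_n'$ in place of $\lambda_n$.*

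*Proof* Take $u$ and $h$ as in Eq. (1.4). In the first case, $h'=h-E_u[h]$ lies in $\mathscr H^{(\ell_n)}$ for large $n$, so $\mathrm{Var}_u[h]\ge\lambda_n'\|h'\|^2$. From $h=h'-E_0[h']$ we get $1\le(1+\|1\|E_0[\kappa])\|h'\|$, as required.

In the second case, $f_0$ and all $f_u$ with $\|u-u_*\|\le\delta$ are uniformly comparable, and so are the variances they define. It thus suffices to bound $\sigma^2=\mathrm{Var}_{u_*}[h]$ from below. With $C$ denoting constants independent of $n$ and $h$,
$$|E_*[h]|=\big|E_0[h-E_*[h]]\big|\le C\sigma.$$
Fix $g\in\bigcup_\ell\mathscr H^{(\ell)}$ with $E_*[g]=1$. If there is none, then $E_*[h]=0$ and we take $g=0$. For large $n$, the function $h'=h-E_*[h]g$ lies in $\mathscr H^{(\ell_n)}$, and under $f_*$ it has mean zero and variance at most $C\sigma^2$. Since $1\le\|h'\|+C\sigma$ and $\lambda_n'\le b$, we obtain $\lambda_n'\le2\lambda_n'\|h'\|^2+C\sigma^2\le C\sigma^2$. □

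The next proposition shows that Theorem 1 cannot be stated with $\lambda_n'$ in general.

**Proposition 2** *There is a model in which the optimizers always exist, and (A-1) and $\sqrt n\lambda_n'\to\infty$ hold at every $u_*\in\mathscr W$ with a common sequence $\ell_n$, but the estimator is inconsistent at some $u_*$.*

*Proof* For $j\ge1$ put $M_j=j!$, $p_j=e^{-M_j}$ and $\tau_j=p_j^{15}$. Take independent variables $G_j\sim N(0,1)$ $(j\ge0)$ and $B_j\sim\mathrm{Bernoulli}(p_j)$ $(j\ge1)$. Let $\mu$ be the law of the sequence
$$y_0=G_0,\qquad y_j=\tau_jG_j+p_j-B_j.$$
It has full support in the Banach space $\Omega$ with norm $\|y\|_\Omega=|y_0|+\sum_{j\ge1}M_j|y_j|$. Let $\mathscr H$ have the orthonormal basis
$$1,\qquad\phi_0=y_0+\sum_{j\ge1}M_jy_j,\qquad\phi_j=y_j\quad(j\ge1).$$
Its kernel is continuous and $\kappa\le1+2\|y\|_\Omega$. By independence, $e^{\|y\|_\Omega/2}$ is $\mu$-integrable, so we may take $f_0=1$. Put $\mathscr H^{(\ell)}=\mathrm{span}(\phi_0,\dots,\phi_\ell)$.

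For $u=\sum_ja_j\phi_j$ write $\theta_j=a_0M_j+a_j$. Then
$$\Psi(u)=\frac{a_0^2}2+\sum_{j\ge1}\psi_j(\theta_j),\qquad \psi_j(\theta)=\frac{\tau_j^2\theta^2}2+p_j\theta+\log(1-p_j+p_je^{-\theta}).$$
The sum is finite exactly when $a_0>-1$, and Hölder's inequality gives $\mathscr W=\{a_0>-1\}$. Under $f_u$ the sequence has the same form, with independent $G_0\sim N(a_0,1)$, $G_j\sim N(\tau_j\theta_j,1)$ and $B_j\sim\mathrm{Bernoulli}(q_j)$. Here
$$q_j=\frac{p_je^{-\theta_j}}{1-p_j+p_je^{-\theta_j}},\qquad q_j(1-q_j)\asymp p_j^{1+a_0},$$
uniformly on bounded subsets of $\mathscr W$.

*Existence and (A-1).* On $\mathscr W\cap\mathscr H^{(\ell)}$ use the coordinates $(a_0,\theta_1,\dots,\theta_\ell)$. There $\Psi$ grows at least quadratically and tends to infinity as $a_0\downarrow-1$, so both optimizers exist.

The divergence is a sum over the independent coordinates $y_j$. The minimizer $u'$ of $\mathrm{KL}(f_u\|f_{u'})$ therefore has $\theta_j'=\theta_j$ for $1\le j\le\ell$. Comparing it with the choice $a_0'=a_0$, and using $\psi_j''=\tau_j^2+q_j(1-q_j)$, gives
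$$(a_0'-a_0)^2\le C\sum_{j>\ell}\big(\tau_j^2+p_j^{1+a_0}\big).$$
Hence $\|u'-u\|\le|a_0'-a_0|\big(1+\sum_{j=1}^{\ell}M_j\big)+\big(\sum_{j>\ell}a_j^2\big)^{1/2}\to0$.

*The eigenvalue.* Let $u$ range over a ball on which $a_0$ stays away from $-1$. All estimates below are uniform on this ball. Write a unit vector $h\in\mathscr H^{(\ell)}$ with $E_u[h]=0$ as
$$h=\beta_0\eta+\sum_{j=1}^\ell\beta_jy_j,\qquad\eta=y_0+\sum_{j>\ell}M_jy_j.$$
We have $\|\eta\|=p_\ell^{-o(1)}$, the means of $\eta$ and the $y_j$ are bounded, and
$$\mathrm{Var}_u[h]\ge\beta_0^2+\sum_{j=1}^\ell\beta_j^2q_j(1-q_j).$$

Suppose that $\mathrm{Var}_u[h]\le p_\ell^4$. Since $p_{\ell-1}=p_\ell^{1/\ell}$, it follows that $\sum_{j=0}^{\ell-1}|\beta_j|\le p_\ell^{2-o(1)}$, and hence $|\beta_\ell|=1+o(1)$. Now $E_u[h]=0$ forces
$$E_u[y_\ell]=\tau_\ell^2\theta_\ell+p_\ell-q_\ell=o(p_\ell).$$
Thus $q_\ell\sim p_\ell$ and $\mathrm{Var}_u[h]\ge(1-o(1))p_\ell$, a contradiction for large $\ell$.

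Let $\ell_n$ be the largest $\ell$ with $p_\ell^{-9}\le n$. Then $\sqrt n\lambda_n'\ge p_{\ell_n}^{-1/2}\to\infty$. Repeating subspaces makes the indices strictly increasing, if this is desired.

*Inconsistency.* Take $u_*=9\phi_0$ and $n=\lceil p_\ell^{-9}\rceil$, so that $\ell_n=\ell$, $q_\ell\sim p_\ell^{10}$ and $nq_\ell\to0$. For large $\ell$, with probability at least $1/7$, all $n$ copies of $B_\ell$ vanish and the copies of $G_\ell$ have average $\bar G\ge n^{-1/2}$. On this event the likelihood equation in $\theta_\ell$ reads $\tau_\ell^2\hat\theta_\ell-\hat q_\ell=\tau_\ell\bar G$, so $\hat\theta_\ell\ge1/(\tau_\ell\sqrt n)$.

The contribution of $y_\ell$ to $K$ is the sum of a Gaussian and a Bernoulli divergence. Keeping the latter, and using $\hat q_\ell\le e^{-\hat\theta_\ell}$, we obtain
$$K(\hat u_n)\ge q_\ell\log(1/\hat q_\ell)-\log2\ge(1-o(1))\,p_\ell^{-1/2}-\log2\to\infty.\qquad\square$$

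## 1.4 Concluding Remarks

Consistency of the pseudo maximum likelihood estimator, with its rate, has been derived from concavity of the likelihood, the inequality $\cosh x\ge1+x^2/2$, and the second moment of the empirical mean element. In Eq. (1.5) the approximation error is squared, and the eigenvalue does not enter the rate.

Lemma 1 gives somewhat more. Put $r=\|\hat u_n-v_n\|$. On the event $r<\delta$, the choice $t=1/2$ yields $\log(1+\lambda_nr^2/4)\le r\|Z_n\|/2$. Since $\lambda_nr^2\le b\delta^2$, this implies $r\le C\|Z_n\|/\lambda_n$. By Eq. (1.6), the term $O_p(n^{-1/2})$ in Eq. (1.5) improves to $O_p(1/(n\lambda_n))$.

The proof of Theorem 1 uses neither the nesting of the submodels nor their finite dimension. It does not address how to verify (A-1) and (A-2) for a given kernel, a difficulty already noted in [3, 7].
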